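# A Count Threshold for Attaining the Cramer–Rao Bound by Maximum Likelihood in Planar Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the exponent of the number of counts that maximum likelihood (ML) reconstruction needs to attain the Cramer–Rao (CR) bound in an idealized model of positron emission tomography. The model is planar and list-mode, with a known positive background, a strictly positive image on an $M\times M$ grid, and an expected count proportional to $N$. If $M\le N^{1/3-\epsilon}$, the ML mean-square error matrix is asymptotic to the inverse Fisher matrix, uniformly over all directions. If $N^{1/3+\epsilon}\le M\le N^{1-\epsilon}$, this fails for the discretization of every continuous positive image with continuous background. In the second range we consider weighted sums of the image whose weight is the Fisher information operator applied to a continuous function. Their ML error, divided by $\sqrt{(M/N)\log(M^3/N)}$, converges in probability to an explicit constant. For one fixed positive weight, the mean-square error exceeds the CR bound by a factor of order at least $M\log N$, although an unbiased linear estimator asymptotically attains the bound.

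**Index Terms**—Estimator covariance bounds, many nuisance parameters, nonnegativity constraints, low-count bias, emission tomography.

## I. INTRODUCTION

In positron emission tomography (PET), the uptake in a region of interest (ROI) must be estimated along with tens of thousands of other pixel intensities. Hero and Fessler [1] made the Cramer–Rao (CR) bound for this problem computable, using the complete data of the ML-EM algorithm [2]. The bound predicts the accuracy of a scanner only if the reconstruction comes close to it. Classical theory guarantees this for the maximum likelihood (ML) estimator when the grid is fixed and the count tends to infinity. It does not say how many counts a given grid requires, or what happens with fewer.

The standard descriptions of noise in ML reconstruction rest on local expansions [3], [4]. Simulations show that ML-EM departs from the CR bound at low counts [5], and modified algorithms have been designed to reduce its bias [6]. Low-count ML solutions are also known to be sparse [7]. Minimax rates and information bounds for the continuous PET model were studied in [8] and [9], but these do not describe the ML estimator.

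General theorems on estimation with $n$ parameters and sample size $N$ require roughly $n^2\ll N$ [10], [11]. The wider range $n^{3/2}\ll N$ is known for robust linear regression [12] and, after jackknife correction, for smooth estimating equations [13]. Exact bias formulas outside the classical regime are known for models with independent random designs, such as logistic regression [14]. To our knowledge, neither a threshold nor a formula for the error beyond it has been established for tomography.

Here we obtain both for planar list-mode PET with a strictly positive image and a known positive background. There are $n=M^2$ pixels, and the expected count is proportional to $N$. For $M\le N^{1/3-\epsilon}$, the uncorrected ML estimator attains the whole matrix CR bound (Theorem 1). For $N^{1/3+\epsilon}\le M\le N^{1-\epsilon}$, and a continuous image and background, it has a systematic error of order
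$$\tau=\sqrt{(M/N)\log(M^3/N)},$$
which is polynomially larger than the CR standard deviation $N^{-1/2}$. Theorem 2 gives the limit of this error for every ROI weight obtained by applying the Fisher information operator to a continuous function. The limit is nonzero for some weight, whatever the image. The threshold is therefore $N=M^{3+o(1)}$. For the $256\times256$ grid mentioned in [1], $M^3$ is about $1.7\times10^7$.

Theorem 1 uses the vanishing of the first-order bias for an identity link, which is classical in fixed dimension [15]. Theorem 2 comes from the nonnegativity constraint. Beyond the threshold, the likelihood gains by moving mass to pixels where the backprojected noise is extreme. We calculate this gain by a counting argument like that of the random energy model [16]. The gain determines the Lagrange multipliers of the constraints, and these determine the error.

The paper ends with an application to ROI uptake. For Lipschitz images and backgrounds, the loss of efficiency occurs already for the total activity in small convex regions.

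## II. ATTAINMENT OF THE CR BOUND AT HIGH COUNTS

### A. Model and General Assumptions

Divide $\Omega=[-\frac12,\frac12]^2$ into $n=M^2$ square pixels $Q_j$ with centers $x_j$. A *pixel function* is constant on each pixel and is identified with a vector in $\mathbb R^n$.

A line $y=(\alpha,t)$ is the set $\{x:x\cdot\omega=t\}$, where $\omega=(\cos\alpha,\sin\alpha)$, $0<\alpha<\pi$ and $|t|\le1$. We discard the null set $\alpha=\pi/2$ and put $dy=d\alpha\,dt/\pi$. For $f$ on $\Omega$, let $Rf(y)$ be its integral along $y$. The adjoint of $R$ is the backprojection
$$R^*w(x)=\frac1\pi\int_0^\pi w(\alpha,x\cdot\omega)\,d\alpha .$$
The letters $c,C$ denote positive constants independent of $M$ and $N$. We use the standard identities [17]
$$\|Rf\|_2^2=\frac1\pi\iint\frac{f(x)f(x')}{|x-x'|}\,dx\,dx'=c\int\frac{|\hat f(\zeta)|^2}{|\zeta|}\,d\zeta. \tag{1}$$

An emission in pixel $j$ produces a line with density $p_j=M^2R1_{Q_j}$. For each $\alpha$ this is a trapezoid in $t$, and
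$$0\le p_j\le\sqrt2M,\qquad \int p_j^2\,dt=Ma(\alpha),\qquad \int p_ip_j\,dy\le\frac{C}{|x_i-x_j|}. \tag{2}$$
Here $a(\alpha)=1/u-v/(3u^2)$, where $u$ and $v$ are the larger and smaller of $|\cos\alpha|$ and $|\sin\alpha|$.

The image $\theta$ is a pixel function and the background $b(y)$ is known. We assume throughout that
$$c\le\theta_j\le C,\qquad c\le b(y)\le C. \tag{3}$$
We observe a Poisson process of lines $\{Y_i\}$ with intensity $Ng\,dy$, where $g=R\theta+b$ and $N$ is an integer. Write
$$P(w)=\int wg\,dy,\qquad Y(w)=\frac1N\sum_iw(Y_i),\qquad \xi=Y-P .$$

We recall that a martingale $X$ with $X_0=0$, jumps bounded by $J$, and predictable variation at most $V$ satisfies [18]
$$\Pr\{\sup_s|X_s|\ge x\}\le2\exp\Big(-\frac{x^2}{2(V+xJ)}\Big). \tag{4}$$
This applies to $\xi(w)$ with $V=P(w^2)/N$ and $J=\|w\|_\infty/N$. With an extra factor $n$, the same bound holds for the norm of a sum of independent centered symmetric $n\times n$ matrices of norm at most $J$, where $V$ bounds the norm of the sum of their expected squares [19].

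### B. The CR Bound and the ML Estimator

The Fisher matrix $F$, and the CR bound for the weighted uptake $\int\psi\theta$, are given by
$$f^TFf=N\int\frac{(Rf)^2}{g}\,dy,\qquad \mathrm{CR}(\psi)=\sup_{f\ne0}\frac{(\int\psi f)^2}{f^TFf}, \tag{5}$$
where $f$ ranges over pixel functions.

An ML estimator $\hat\theta$ is any measurable maximizer of the concave function $Y(\log(R\vartheta+b))-\int\vartheta$ over pixel functions $\vartheta\ge0$. Put $\hat g=R\hat\theta+b$, and let $\lambda$ be the pixel function with values $\lambda_j=1-Y(p_j/\hat g)$. The optimality conditions are
$$\lambda\ge0,\qquad \int\hat\theta\lambda=0. \tag{6}$$
They imply $\int\hat\theta=Y(R\hat\theta/\hat g)\le Y(1)$.

**Lemma 1:** Every pixel function $f$ satisfies
$$\|f\|_2\le CM^{1/2}\|Rf\|_2,\qquad \|f\|_\infty\le CM^{3/2}\|Rf\|_2,\qquad \|Rf\|_\infty\le CM\|Rf\|_2 .$$
There is also a set $\mathcal Y_0$ of at most $CM^C$ lines such that $\|Rf\|_\infty\le2\max_{\mathcal Y_0}|Rf|$ for all such $f$.

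*Proof:* The transform $\hat f$ is an exponential sum times two sinc factors, each at least $2/\pi$ on $[-\pi M,\pi M]^2$. Restricting (1) to this square and using Parseval's identity gives the first inequality. The second follows from $\|f\|_\infty\le M\|f\|_2$. The squared lengths of the intersections of a line with the pixels sum to at most $2/M$. Hence $\|Rf\|_\infty\le(2M)^{1/2}\|f\|_2$, which gives the third.

Since $\|f\|_\infty\le CM^{3/2}\|Rf\|_\infty$, the last assertion follows if the vectors of intersection lengths have an $\ell^1$ net of mesh $cM^{-3/2}$ and polynomial size. By symmetry, consider slopes of modulus at most 1. For modulus at least $1/M$, the lengths are Lipschitz in slope and intercept, with constant $CM^C$. A line of smaller slope crosses at most one horizontal grid line in $\Omega$. Once its rows and the sign of its slope are fixed, the lengths are Lipschitz in the slope and the abscissa of the crossing. Discretizing these parameters gives the net. ∎

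### C. An Efficiency Theorem

**Theorem 1:** Assume (3) and $M\le N^{1/3-\epsilon_0}$ for a fixed $\epsilon_0>0$. Then, for large $N$,
$$(1-N^{-c})F^{-1}\le E[(\hat\theta-\theta)(\hat\theta-\theta)^T]\le(1+N^{-c})F^{-1}.$$
For every deterministic sequence of weights with $\mathrm{CR}(\psi)>0$, the ratio $\int\psi(\hat\theta-\theta)/\sqrt{\mathrm{CR}(\psi)}$ converges in law to a standard normal variable.

*Proof:* Write $X\prec x$ if, for all $\epsilon,K>0$ and large $N$, $\Pr\{|X|>N^\epsilon x\}\le N^{-K}$. Such bounds will be uniform in deterministic parameters, so they persist under maxima over polynomially many choices. Put $\delta=M/\sqrt N$, and note that $M\delta^2\le N^{-3\epsilon_0}$.

Let $U$ be the space of functions $Rf/g$, with $f$ a pixel function, and write $\|v\|^2=P(v^2)$. Let $k_y\in U$ be its reproducing kernel, so that $P(vk_y)=v(y)$. Put $\kappa(y)=k_y(y)=\|k_y\|^2$. By Lemma 1, $\kappa\le CM^2$ and $\|v\|_\infty\le CM\|v\|$ on $U$.

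Give the events independent uniform arrival times in $[0,1]$. Let $Y_s$ be the part of $Y$ that has arrived by time $s$, and put $\xi_s=Y_s-sP$. The function $z_s(y)=\xi_s(k_y)$ lies in $U$ and satisfies $P(vz_s)=\xi_s(v)$ for $v\in U$. We have
$$\sup_s\|z_s\|_\infty\prec\delta,\qquad \sup_s\ \sup_{v,v'\in U,\ \|v\|=\|v'\|=1}|\xi_s(vv')|\prec\delta. \tag{7}$$
The first bound follows from (4) on $\mathcal Y_0$. For the second, fix $s=i/N$, condition on the number of events, and apply the matrix inequality to the centered matrices $k_{Y_l}\otimes k_{Y_l}/N$, with $J,V\le C\delta^2$. The fluctuation of that number contributes $\prec N^{-1/2}$. Monotonicity of $Y_s(v^2)$ extends the bound to all $s$.

In particular, outside an event of superpolynomially small probability, $Y(1)\le C$ and $(Y_s+P)(v^2)\le3\|v\|^2$ on $U$.

*Step 1: The unconstrained maximizer.* In the variable $u=R(\vartheta-\theta)/g$, the objective is $Y(\log(1+u))-P(u)$ plus a constant. Its derivative at $z=z_1$ in the direction $v$ is
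$$-\xi(vz)+Y\big(vz^2/(1+z)\big).$$
The gradient thus has norm $\prec\delta^2$. On the ball $\|u-z\|\le c/M$ we have $|u|\le\frac12$, and (7) bounds the Hessian above by $-\frac14I$. Since $M\delta^2$ is polynomially small, the ball contains a stationary point $u=z+d$ with $\|d\|\prec\delta^2$. By concavity it is the unique global maximizer.

Let $\varphi\in U$ have unit norm. The score equation $Y(\varphi/(1+u))=P(\varphi)$ rearranges to
$$P(\varphi d)=H-\xi(\varphi d)+Y\Big(\varphi\Big[\frac{u^2}{1+u}-z^2\Big]\Big),$$
where
$$H=P(\varphi z^2)+\xi(\varphi z^2)-\xi(\varphi z).$$
The bracket has modulus at most $C(|z|^3+|z||d|+d^2)$. By (7) and the Cauchy–Schwarz inequality,
$$|P(\varphi d)-H|\prec\delta^3+\delta^2\|d\|_\infty. \tag{8}$$

*Step 2: Cancellation of the bias.* We show that, for deterministic $\varphi$,
$$H\prec\gamma,\qquad \gamma=\delta^3+\delta N^{-1/2}. \tag{9}$$
Let $H_s$ be the same polynomial evaluated at $\xi_s,z_s$. An arrival at $y$ changes it by
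$$\frac{A_1(y)}N+\frac{A_2(y)}{N^2}+\frac{\varphi(y)\kappa(y)^2}{N^3},$$
where, with $\xi_s,z_s$ taken just before the arrival,
$$A_1(y)=2(P+\xi_s)(\varphi z_sk_y)-\xi_s(\varphi k_y)+\varphi(y)\big(z_s(y)^2-z_s(y)\big),$$
$$A_2(y)=(P+\xi_s)(\varphi k_y^2)+\varphi(y)\kappa(y)\big(2z_s(y)-1\big).$$

The first two terms of $A_1$ form the element of $U$ that represents the functional $v\mapsto2(P+\xi_s)(\varphi z_sv)-\xi_s(\varphi v)$. Hence, uniformly in $s$,
$$\|A_1\|\prec\delta,\qquad \|A_1\|_\infty\prec M\delta,\qquad \|A_2\|_\infty\prec M^3 .$$
The $P$-integral of $k_y(y')^2$ over $y$ is $\kappa(y')$. The two deterministic terms of $P(A_2)$ therefore cancel, leaving
$$P(A_2)=\xi_s(\varphi\kappa)+2P(\varphi\kappa z_s)\prec M^2\delta .$$

Between arrivals, $H_s$ changes at rate $-P(A_1)$. Its drift is consequently $P(A_2)/N+P(\varphi\kappa^2)/N^2\prec\delta^3$. Its martingale part has jumps $\prec\delta^2N^{-1/2}$ and predictable variation $\prec\delta^2/N+\delta^6$. Stop this martingale when one of the bounds on $A_1,A_2$ first fails by a factor $N^\epsilon$, and apply (4). This proves (9).

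*Step 3: Conclusion.* Apply (8) and (9) with $\varphi=k_y/\|k_y\|$, for those $y\in\mathcal Y_0$ with $k_y\neq0$. This gives $\|d\|_\infty\prec M\gamma+M\delta^2\|d\|_\infty$, so $\|d\|_\infty\prec M\gamma\le C\delta$. Returning to (8), for every deterministic unit $\varphi$,
$$P(\varphi u)-\xi(\varphi)\prec\gamma=N^{-1/2}(M^3/N+\delta). \tag{10}$$

Let $\vartheta$ be the image corresponding to $u$. By (5), each weight $\psi$ has a unit vector $\varphi$ for which
$$\int\psi(\vartheta-\theta)=\sqrt{N\,\mathrm{CR}(\psi)}\;P(\varphi u).$$
For the value of a single pixel, Lemma 1 bounds the square root by $CM^{3/2}$. Thus $\|\vartheta-\theta\|_\infty\prec(M^3/N)^{1/2}$. It follows that $\vartheta>0$, and hence $\vartheta=\hat\theta$.

The variable $\sqrt N\xi(\varphi)$ has variance 1 and Poisson jumps at most $C\delta$, so it is asymptotically standard normal. On the exceptional event, $\int\hat\theta\le Y(1)$ bounds the normalized error by $N^C(1+Y(1))$. By (10), the normalized error therefore differs from $\sqrt N\xi(\varphi)$ by at most $N^{-c}$ in mean square, uniformly in $\psi$. Both assertions follow. ∎

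### D. Discussion

1) Theorem 1 needs no smoothness of the image or of the weight. It covers every ROI submatrix of $F^{-1}$, including the bound for a single pixel.

2) The two terms that cancel in Step 2 can each contribute order $n/N$ to the bias. Bounding them separately would require $n^2\ll N$, that is, $M^4\ll N$.

## III. THE ML ERROR AT LOW COUNTS

### A. A Limit Theorem

From now on, $\theta$ consists of the pixel averages of a fixed continuous function $\theta_0>0$ on $\Omega$, and $b$ is a fixed positive continuous function on $[0,\pi]\times[-1,1]$. For a fixed $\epsilon_0>0$ we assume
$$N^{1/3+\epsilon_0}\le M\le N^{1-\epsilon_0}. \tag{11}$$
Put
$$\nu=\sqrt{M/N},\qquad \Lambda=M\nu,\qquad \tau=\nu\sqrt{2\log\Lambda}=\sqrt{(M/N)\log(M^3/N)}.$$
Both $1/\nu$ and $\Lambda$ grow at least as fast as a positive power of $N$.

Let $g_0=R\theta_0+b$. The Fisher information operator of the limiting model is $\mathcal Ff=R^*(Rf/g_0)$. Define continuous functions on $\Omega$ by
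$$\sigma=\sqrt{R^*(a/g_0)},\qquad \beta=\sigma-R^*\!\left(\frac{a\,R(\theta_0/\sigma)}{g_0^2}\right). \tag{12}$$

**Theorem 2:** Under these assumptions, let $\psi=\mathcal Ff_0$, where $f_0$ is continuous on $\Omega$. Then every ML estimator satisfies
$$\frac1\tau\int\psi(\hat\theta-\theta)\longrightarrow\int f_0\beta\qquad\text{in probability.}$$
The function $\beta$ is never identically zero, since
$$\int\theta_0\beta=\int\frac{a\,b\,R(\theta_0/\sigma)}{g_0^2}\,dy>0. \tag{13}$$

The proof occupies Sections III-B to III-E. Let $f$ be the pixel average of $f_0$, and put $\varphi=Rf/g$ and $\varphi_0=Rf_0/g_0$. Then $g\to g_0$ and $\varphi\to\varphi_0$ uniformly.

For a fixed real $s$ with $|s|\,\|\varphi_0\|_\infty\le\frac12$, define the weighted backprojected noise and its limiting scale:
$$\eta_j^s=\xi\big((1+s\varphi)p_j/g\big),\qquad \sigma_s=\sqrt{R^*\big(a(1+s\varphi_0)^2/g_0\big)} .$$
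The function $\sigma_s$ is continuous and positive, and $\sigma_0=\sigma$. Both $g_0$ and $\varphi_0$ are bounded, and are uniformly continuous away from the directions of the axes. Thus (2) gives, uniformly in the indices,
$$\operatorname{var}\eta_j^s=\nu^2\big(\sigma_s(x_j)^2+o(1)\big),\qquad |\operatorname{cov}(\eta_i^s,\eta_j^s)|\le\frac{C\nu^2}{M|x_i-x_j|}. \tag{14}$$
By (4), $\max_j|\eta_j^s|\le C\tau$ with probability tending to 1.

### B. Consequences of Optimality

Write
$$e=\hat g-g,\qquad r=\frac e{\hat g},\qquad q=\frac{e^2}{g\hat g},\qquad \mathcal E=P(q).$$
Then $r=e/g-q$. Also $r^2\le Cq$, because $\hat g\ge b$. Every pixel function $v$ satisfies
$$\int v\lambda=\int Rv\,dy-Y(Rv/\hat g). \tag{15}$$
Taking $v=\theta-\hat\theta$ and using (6), we get
$$0\le\int\theta\lambda=\xi(e/g)-Y(q)=\xi(r)-\mathcal E. \tag{16}$$
Taking $v=f$ and using $g/\hat g=1-e/g+q$, we get
$$\int\varphi e\,dy=\int f\lambda-\xi(\varphi e/g)+Y(\varphi q)+\xi(\varphi). \tag{17}$$
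We will evaluate each term on the right of (17). Note also that
$$\xi\big((1+s\varphi)e/g\big)=M^{-2}\sum_j\hat\theta_j\eta_j^s+O_p(N^{-1/2}). \tag{18}$$

**Lemma 2:** Both $Y(q)$ and $\mathcal E$ are $O_p(\tau)$. Every bounded $w$, possibly depending on the data, satisfies
$$\Big|\int we\,dy\Big|\le C\big(\|w\|_2\,\mathcal E^{1/2}+\|w\|_\infty\,\mathcal E\big). \tag{19}$$
For every continuous $v$ on $\Omega$, $\int v\hat\theta\to\int v\theta_0$ in probability.

*Proof:* With probability tending to 1, $\int\hat\theta\le C$. The bound on $Y(q)$ follows from (16) and (18).

Next, (16) gives $\mathcal E\le\xi(r)$. Up to the deterministic term $1-g/b$, the value $r(y)$ equals $\Phi_y(R\hat\theta(y))$, where
$$\Phi_y(u)=\frac{g(y)}{b(y)}-\frac{g(y)}{b(y)+u}.$$
This function is $C$-Lipschitz on $u\ge0$ and vanishes at zero.

Let $Y'$ be an independent copy of $Y$. Given the union of their points, the signs in $Y-Y'$ are independent and symmetric. The contraction inequality [20, Theorem 4.12] says that applying $C$-Lipschitz maps vanishing at zero to the terms of a Rademacher sum increases its expected absolute supremum by at most a factor $2C$. With suprema over $\vartheta\ge0$, $\int\vartheta\le C$, we obtain
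$$E\sup_\vartheta|\xi(\Phi(R\vartheta))|\le CE\sup_\vartheta|(Y-Y')(R\vartheta)|\le CE\max_j|\xi(p_j)|\le C\tau .$$
The last step uses (2) and (4). Hence $\mathcal E=O_p(\tau)$.

Where $\hat g\le2g$ we have $e^2\le Cq$, and elsewhere $|e|\le Cq$. This proves (19). It follows that $\int(R^*w)(\hat\theta-\theta)\to0$ in probability for fixed bounded $w$. Every polynomial on $\Omega$ is such a backprojection, because the functions $(x\cdot\omega)^m$ span the homogeneous polynomials of degree $m$. Uniform approximation gives the last assertion. ∎

### C. An Upper Bound on the Fitted Noise

The next lemma shows that the estimator cannot put appreciable mass on noise peaks higher than $\tau\sigma_s$. Since $\mathcal E$ grows only linearly in large residuals, it is not enough to know that these peaks are few. We must also show that they do not accumulate along lines.

**Lemma 3:** For each fixed admissible $s$,
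$$\xi\big((1+s\varphi)e/g\big)\le\tau\int\theta_0\sigma_s+o_p(\tau).$$

*Proof:* Fix $\epsilon>0$ and let
$$S=\{j:\eta_j^s>(1+\epsilon)\tau\sigma_s(x_j)\}.$$
Put $L=\nu^{-1}N^{-c_1}$, where $c_1>0$ is so small that $L\ge N^{c_1}$ and $\Lambda^\epsilon\ge N^{2c_1}$. We claim that, with probability tending to 1, every strip of width $1/M$ contains at most $L$ centers with index in $S$.

Fix an integer $m$. Call an $m$-tuple of centers separated if its mutual distances are at least $(\log N)/M$. By (14), the sum of $\eta_j^s/\sigma_s(x_j)$ over such a tuple has variance $m\nu^2(1+o(1))$. Its jumps are at most $Cm\nu^2$. Since $\tau\to0$, inequality (4) bounds the probability that the tuple lies in $S$ by
$$2\Lambda^{-m(1+\epsilon)^2(1-o(1))}\le\Lambda^{-m(1+\epsilon)} .$$

There is a family of $CM^2$ strips of width $C/M$ such that the part in $\Omega$ of any strip of width $1/M$ lies in one of them. Each contains at most $CM$ centers. The expected number of ordered separated tuples from $S$ in one of these strips is thus at most
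$$(CM\Lambda^{-1-\epsilon})^m\le(CLN^{-c_1})^m .$$
If the strip contains $L$ points of $S$, it contains at least $(L-Cm\log^2N)^m\ge(L/2)^m$ such tuples. Markov's inequality bounds the probability that this occurs in any strip by $CM^2(CN^{-c_1})^m$. A sufficiently large fixed $m$ proves the claim. In particular, $|S|\le CML$.

We now bound the mass of $\hat\theta$ on these pixels with a test function. Put
$$h(u)=\frac{1-u^2}{(1+u^2)^2}=\int_0^\infty\rho e^{-\rho}\cos(\rho u)\,d\rho,\qquad w(\alpha,t)=\sum_{j\in S}h\big(M(t-x_j\cdot\omega)\big).$$
The identity $\int_0^\infty\rho e^{-\rho}J_0(\rho u)\,d\rho=(1+u^2)^{-3/2}$ gives
$$R^*w(x)=\sum_{j\in S}\big(1+M^2|x-x_j|^2\big)^{-3/2}.$$
This function is nonnegative, is at least $c$ on each pixel of $S$, and has integral at most $C|S|/M^2$.

Since $|h(u)|\le(1+u^2)^{-1}$, summing over parallel strips gives $\|w\|_\infty\le CL$. Plancherel's identity in $t$ gives
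$$\|w\|_2^2\le\frac C{M^3}\int_{\mathbb R^2}\frac{|\zeta|}Me^{-2|\zeta|/M}\Big|\sum_{j\in S}e^{-i\zeta\cdot x_j}\Big|^2d\zeta\le\frac{C|S|}M\le CL .$$
Here the squared exponential sum has period $2\pi M$ in each coordinate and mean $|S|$. By Lemma 2,
$$cM^{-2}\sum_{j\in S}\hat\theta_j\le\int\theta R^*w+\int we\,dy\le\frac{CL}M+O_p\big(\sqrt{L\tau}+L\tau\big)=o_p(1).$$

The pixels of $S$ therefore contribute $o_p(\tau)$ to (18). The others contribute at most $(1+\epsilon)\tau(\int\hat\theta\sigma_s+o_p(1))$. Apply the last assertion of Lemma 2 and let $\epsilon\downarrow0$. ∎

### D. A Lower Bound on the Multipliers

We will test the inequality $\lambda\ge0$ against an image concentrated on noise peaks. The following lemma bounds the effect of this concentration on the projections.

**Lemma 4:** Divide $\Omega$ by horizontal and vertical grid lines into blocks with sides between $\ell$ and $2\ell$, where $\ell\ge1/M$. Suppose the restriction $v_Q$ of $v$ to each block $Q$ satisfies
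$$\int v_Q=0,\qquad \|v_Q\|_1\le C\ell^2,\qquad \|Rv_Q\|_2^2\le C\ell^4M .$$
Then $\|Rv\|_2^2\le C\ell^2M$.

*Proof:* Expand (1) over pairs of blocks. There are $O(\ell^{-2})$ equal or touching pairs, and each contributes at most $C\ell^4M$. For a pair at distance $D\ge\ell$, use both zero means and the bound $CD^{-3}$ on the mixed second derivatives of $|x-x'|^{-1}$. Its contribution is at most $C\ell^6D^{-3}$. These terms sum to at most $C\ell\le C\ell^2M$. ∎

We also need a Gaussian approximation [21, Proposition 2.1]. Let $X_1,\dots,X_N$ be independent, identically distributed, centered vectors in $\mathbb R^p$, $p\ge3$, whose coordinates have unit variance. Suppose that, for some $K\ge1$ and all $j$,
$$E|X_{1j}|^3\le K,\qquad EX_{1j}^4\le K^2,\qquad Ee^{|X_{1j}|/K}\le2 .$$
Then the probability that $N^{-1/2}\sum_iX_i$ lies in any rectangle differs by at most $C(K^2\log^7(pN)/N)^{1/6}$ from that for the centered Gaussian vector with the same covariance.

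**Lemma 5:** For every continuous $v_0\ge0$ on $\Omega$,
$$\int v_0\lambda\ge\tau\int v_0\sigma-o_p(\tau).$$

*Proof:* Let $v$ be the pixel average of $v_0$, and write $\eta_j=\eta_j^0$. Fix $0<\epsilon<\frac12$. Divide the grid into blocks with between $B$ and $2B$ pixels on each side, where $B=\lceil\Lambda^{(1-\epsilon)/2}\rceil$.

Form a pixel function $v^\circ\ge0$ by redistributing the mass of $v$ within each block $Q$ in the proportions
$$\pi_j=\frac{e^{T\eta_j}}{\sum_{i\in Q}e^{T\eta_i}},\qquad T=\frac{\log N}\nu .$$
Put $e^\circ=R(v^\circ-v)$. Since $\int v^\circ\lambda\ge0$, identity (15) gives
$$\int v_0\lambda=\int v\lambda\ge\xi(e^\circ/g)-Y(e^\circ r/g). \tag{20}$$

We first bound the last term. By (2) and Lemma 4 with $\ell=B/M$,
$$\|e^\circ\|_2^2\le CB^2/M\le C\nu\Lambda^{-\epsilon}$$
for all data. Let $e^\circ_{+y}$ be the function obtained after adding an event at $y$. This addition changes each $\eta_j$ by at most $C\nu^2$, and hence each $\pi_j$ by a factor $1+O(\nu\log N)$. As $Rv$ is bounded,
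$$|e^\circ_{+y}(y)-e^\circ(y)|\le C\nu\log N\,\big(1+|e^\circ(y)|\big).$$
The Mecke identity [22, Theorem 4.1] now gives
$$E\,Y\big((e^\circ)^2\big)=E\int e^\circ_{+y}(y)^2g(y)\,dy\le C\nu\Lambda^{-\epsilon}+C\nu^2\log^2N=o(\tau).$$
Since $Y(r^2)\le CY(q)=O_p(\tau)$, the Cauchy–Schwarz inequality yields $Y(e^\circ r/g)=o_p(\tau)$.

For the first term of (20), note that
$$\xi(e^\circ/g)=\sum_Q\Big(\int_Qv\Big)\sum_{j\in Q}\pi_j\eta_j+O_p(N^{-1/2}).$$
The entropy of $\pi$ on a block is at most $\log(4B^2)$, so
$$\sum_{j\in Q}\pi_j\eta_j\ge\max_{j\in Q}\eta_j-\frac{\log(4B^2)}T\ge\max_{j\in Q}\eta_j-C\nu .$$

In a given block, choose a sublattice with a spacing of $\lceil\log N\rceil$ pixels. It has $\Lambda^{1-\epsilon+o(1)}$ points, and by (14) the correlations between its variables $\eta_j$ are $O(1/\log N)$. Slepian's comparison with an equicorrelated vector shows that the corresponding standardized Gaussian maximum exceeds $(1-\epsilon)\sqrt{2\log\Lambda}$ with probability tending to 1.

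The data are a sum of $N$ independent Poisson processes of intensity $g$. After standardization, their jumps are at most $C\sqrt M$, so the quoted approximation applies with $K=C\sqrt M$. Its error tends to zero by (11). Thus, uniformly over blocks,
$$\Pr\Big\{\max_{j\in Q}\eta_j\ge(1-2\epsilon)\tau\min_Q\sigma\Big\}\to1 .$$

The blocks where this fails have total area $o_p(1)$, and $\min_j\eta_j\ge-C\tau$ with probability tending to 1. The block diameters tend to zero. Hence
$$\xi(e^\circ/g)\ge(1-2\epsilon)\tau\int v_0\sigma-o_p(\tau).$$
Substitute in (20) and let $\epsilon\downarrow0$. ∎

### E. Proof of Theorem 2

Lemma 5, identity (16), and Lemma 3 with $s=0$ give
$$\tau\int\theta_0\sigma-o_p(\tau)\le\int\theta\lambda\le\int\theta\lambda+Y(q)=\xi(e/g)\le\tau\int\theta_0\sigma+o_p(\tau).$$
Consequently, in probability,
$$\frac{Y(q)}\tau\to0,\qquad \frac1\tau\int\theta_0\lambda\to\int\theta_0\sigma,\qquad \frac{\xi(e/g)}\tau\to\int\theta_0\sigma. \tag{21}$$

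Choose $C$ so that $C\theta_0\pm f_0\ge0$. Apply Lemma 5 to both functions and subtract $C$ times the second limit in (21). This yields
$$\frac1\tau\int f\lambda\to\int f_0\sigma. \tag{22}$$

Lemma 3 and the third limit in (21) give
$$s\,\xi(\varphi e/g)\le\tau\int\theta_0(\sigma_s-\sigma)+o_p(\tau)$$
for each small $s$ of either sign. Divide by $s\tau$, let $N\to\infty$, and then let $s\to0$. The derivative of $\sigma_s$ at zero is $R^*(a\varphi_0/g_0)/\sigma$, so
$$\frac{\xi(\varphi e/g)}\tau\to\int\frac{\theta_0}\sigma R^*(a\varphi_0/g_0)=\int f_0\,R^*\!\left(\frac{aR(\theta_0/\sigma)}{g_0^2}\right). \tag{23}$$
Also $\xi(\varphi)=O_p(N^{-1/2})=o_p(\tau)$. Substituting (21)–(23) in (17), we find $\tau^{-1}\int\varphi e\,dy\to\int f_0\beta$.

It remains to replace $\varphi$ by $\varphi_0$, since $\int\psi(\hat\theta-\theta)=\int\varphi_0e\,dy$. Apply Lemma 4 with $\ell=1/M$ to $f-f_0$ and to $\theta-\theta_0$. This gives $\|\varphi-\varphi_0\|_2\le CM^{-1/2}$. By (19),
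$$\int(\varphi-\varphi_0)e\,dy=O_p\big(\sqrt{\tau/M}\big)+o_p(\tau)=o_p(\tau),$$
because $M\tau\to\infty$.

Finally,
$$\int\theta_0\sigma=\int\frac{\theta_0}\sigma R^*(a/g_0)=\int\frac{aR(\theta_0/\sigma)}{g_0}\,dy .$$
Subtracting $\int aR(\theta_0/\sigma)R\theta_0/g_0^2\,dy$ gives (13). ∎

### F. Remarks

1) Differentiation shows that $\beta$ is the gradient at $\theta_0$ of
$$\mathcal J(\vartheta)=\int\vartheta\sqrt{R^*\big(ag_0/(R\vartheta+b)^2\big)} .$$
On the weights of Theorem 2, the error thus agrees with the first-order shift caused by adding $\tau\mathcal J$ to the expected objective. The square root is the scale of the backprojected noise, so the added term rewards mass where that noise is large.

2) The ML-EM algorithm multiplies pixel $j$ by $1-\lambda_j$. The proof uses (6) only for the mass bound and in (16) and (20), where errors $o_p(\tau)$ are harmless. Theorem 2 therefore also holds for any nonnegative estimator with $\int\hat\theta\le Y(1)$, $\min_j\lambda_j\ge-o_p(\tau)$ and $\int\hat\theta\lambda\le o_p(\tau)$. This includes ML-EM iterates that have converged to that tolerance.

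## IV. APPLICATION TO ROI UPTAKE

Write $\mathrm{MSE}(\psi)=E\big(\int\psi(\hat\theta-\theta)\big)^2$. In the range of Theorem 1, $\mathrm{MSE}(\psi)/\mathrm{CR}(\psi)\to1$ uniformly over weights. On the other side of the threshold we have the following.

**Corollary 1:** Make the assumptions of Section III-A.

1) The fixed positive weight $\psi=\mathcal F\theta_0$ satisfies $\mathrm{MSE}(\psi)\ge cM\log N\cdot\mathrm{CR}(\psi)$ for large $N$. There is a linear estimator of $\int\psi\theta$ that is unbiased at every image and has variance $(1+o(1))\mathrm{CR}(\psi)$ at the given one.

2) If $\theta_0$ and $b$ are Lipschitz, then for every fixed $\rho>0$ there are deterministic convex regions $S_N\subset\Omega$, of positive area and diameter at most $\rho$, with $\mathrm{MSE}(1_{S_N})\ge cM\cdot\mathrm{CR}(1_{S_N})$ for large $N$.

*Proof:* Take $f_0=\theta_0$, so that $\varphi_0=R\theta_0/g_0$. Theorem 2 gives $\mathrm{MSE}(\psi)\ge c\tau^2$.

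The estimator $Y(\varphi_0)-\int\varphi_0b\,dy$ is unbiased and has variance $N^{-1}\int\varphi_0^2g\,dy$. By the Cauchy–Schwarz inequality in (5), this variance bounds $\mathrm{CR}(\psi)$ above. The choice $f=\theta$ in (5) gives an asymptotically equal lower bound. Since $N\tau^2\ge cM\log N$, the first part follows.

For the second part, $\varphi_0(\alpha,\cdot)$ vanishes at $t=-1$ and has total variation at most $C$. Let $\Delta(\alpha,t)$ be the integral of $\hat\theta-\theta$ over the half-plane $x\cdot\omega>t$. Then
$$\int\psi(\hat\theta-\theta)=\frac1\pi\int_0^\pi\!\!\int\Delta(\alpha,t)\,d_t\varphi_0(\alpha,t)\,d\alpha .$$
By Minkowski's inequality, some half-plane has $E\Delta^2\ge c\tau^2$. Cut its intersection with $\Omega$ along a fixed grid of squares of diameter at most $\rho$. One of the convex pieces $S_N$ has $\mathrm{MSE}(1_{S_N})\ge c\tau^2$, with $c$ depending on $\rho$.

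Every convex $S\subset\Omega$ satisfies $\|1_S(\cdot+x)-1_S\|_2^2\le C|x|$, and hence $\int_{|\zeta|>u}|\widehat{1_S}|^2\le C/u$. Splitting at frequency $M$, and using (1) and Lemma 1, we obtain
$$\Big|\int_Sv\Big|\le C\sqrt{\log M}\,\|Rv\|_2+CM^{-1/2}\|v\|_2\le C\sqrt{\log M}\,\|Rv\|_2$$
for all pixel functions $v$. Thus $\mathrm{CR}(1_S)\le C(\log M)/N$, which completes the proof. ∎

The first part shows that the CR bound remains sharp beyond the threshold, and that the loss belongs to the ML estimator. It arises even though the model is correct and every true pixel is bounded away from zero.

## V. CONCLUSION AND FUTURE WORK

For planar list-mode PET with a positive image and background, ML reconstruction attains the matrix CR bound when $N$ exceeds $M^3$ by a fixed power. When $N$ falls short of $M^3$ by a fixed power, while still exceeding $M$ by one, it fails to do so for every continuous positive image and background. Its leading error on the weights of Theorem 2 is then given by (12).

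We have not determined the behavior in the window $N=M^{3+o(1)}$, or the speed of convergence in Theorem 2. The limit formula is proved only for weights $\mathcal Ff_0$ with $f_0$ continuous up to the boundary, and not every smooth weight has this form. Zero background, binned detectors, three-dimensional acquisition, and ML-EM stopped well before convergence remain to be analyzed.
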